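\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sat}{\mathrm{sat}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Exact efficiency bounds for saturated Bayesian $D$-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian $D$-optimal designs for nonlinear models can rarely be found explicitly unless one restricts attention to saturated designs. In this paper we determine what this restriction can cost. Over all models whose gradient is a polynomial of degree $k$ in the parameters, the worst-case efficiency of the best saturated design is exactly $\exp(-1-2k\kappa)$, where $\kappa$ is an extremal constant of the prior. The formula extends to gradients with denominators. For log-concave priors $\kappa$ is bounded in terms of the dimension alone, however diffuse the prior is, and for a normal prior on $r$ parameters the worst case is of order $r^{-k}$. For rational models with common parameters we obtain a bound that does not depend on the number of treatment groups. Sharp numerical constants are derived for Emax curves.
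\end{abstract}

\section{Introduction}

A dose-finding trial has to be planned before the dose-response curve is known, and every additional dose level makes it more expensive. Bayesian $D$-optimality deals with the first difficulty by averaging the log-determinant of the information matrix over a prior (see \citet{CV}). The second favours saturated designs, which have as many support points as the model has parameters. These are also the designs for which most explicit results exist (see, for example, \citet{DHI}).

\citet{SK} study saturated Bayesian designs for treatment groups whose curves have parameters in common, building on the locally optimal designs of \citet{Feller}. In a numerical example with two Emax curves their saturated design is not optimal among all designs but is close to it, and on this basis they recommend saturated designs. It is not clear how far such a recommendation extends. \citet{BD} prove that in many models the optimal design needs arbitrarily many support points as the prior spreads out, which suggests that saturated designs could fail just when robustness matters most.

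When the parameter is known, the best saturated design for $m$ parameters has $D$-efficiency at least $(m!/m^m)^{1/m}>1/e$ (see \citet{Nikolov}, Lemma 9 and Theorem 10). That argument gives a different design for every parameter value, so it does not bound the Bayesian criterion. For this criterion the loss has been assessed for particular models and priors; a recent study of this kind, for locally optimal two-point designs, is \citet{Idais}. We know of no general bound that is uniform in the spread of the prior.

The aim of the present paper is to provide the best possible general bound. We find the exact worst-case efficiency of saturated designs as a function of the prior and of the degree of the model. It follows that, in rational models with log-concave priors, all further support points together gain only a bounded factor. This factor necessarily grows with the number of uncertain parameters in general, but we show that it stays bounded when the parameters come from more and more groups with a common part. The guarantees hold even against an experimenter who knows the true parameter.

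In Section \ref{sec2} we give the exact formula and estimate it for log-concave priors. Section \ref{sec31} treats general models with common parameters. Sections \ref{sec32} and \ref{sec33} give sharp constants for Emax curves with the same location, and with the same location and scale. In Section \ref{sec4} we illustrate the bounds and show that the assumptions on the model and on the prior cannot be dropped. The proofs are in the appendix.

\section{Saturated designs for individual regression models}\label{sec2}

\subsection{Models and efficiencies}

We consider independent observations $Y\sim N(f(x,\theta),\sigma^2(x))$, where $x$ varies in an arbitrary set $\mathcal X$ and $f$ has $m$ parameters. Let $h(x,\theta)\in\R^m$ be the gradient of $f$ with respect to the parameters, divided by $\sigma(x)$. A design $\xi$ is a finitely supported probability measure on $\mathcal X$. Its information matrix and its criterion value under a prior $\pi$ are
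\[
\M(\xi,\theta)=\int h(x,\theta)h(x,\theta)^T\,\xi(dx),\qquad
\Phi(\xi)=\int\log\det\M(\xi,\theta)\,\pi(d\theta).
\]
The prior may hold some parameters fixed. We therefore identify the affine hull of its support with $\R^r$, where $1\le r\le m$, and regard $\theta$ as a point of a set $\Theta\subset\R^r$ with $\pi(\Theta)=1$.

Let $\Phi^{\sat}$ be the supremum of $\Phi$ over all designs with $m$ support points. We assume throughout that it is finite. Two efficiencies are of interest:
\begin{align*}
\eff_B&=\exp\Big\{\frac1m\Big(\Phi^{\sat}-\sup_\xi\Phi(\xi)\Big)\Big\},\\
\eff_{\loc}&=\exp\Big\{\frac1m\Big(\Phi^{\sat}-\int\sup_\xi\log\det\M(\xi,\theta)\,\pi(d\theta)\Big)\Big\}\le\eff_B .
\end{align*}
The first compares the best saturated design with the Bayesian $D$-optimal design among all designs. The second is the geometric mean of its $D$-efficiencies relative to the locally optimal designs. In both cases the reciprocal is the factor by which the sample size must be increased to make up for the loss. Replacing $h$ by $A(\theta)h$, with $A(\theta)$ invertible, does not affect these comparisons, and we remove such factors freely.

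We assume that
\begin{equation}\label{int}
\int\big|\log|P|\big|\,d\pi<\infty\quad\text{for every nonzero real polynomial $P$ on $\R^r$.}
\end{equation}
This holds for log-concave priors and for priors with a bounded density of compact support. It excludes priors with atoms.

Let $\Q$ be any class of positive continuous functions on $\Theta$ that have integrable logarithms, and suppose $1\in\Q$. We say that a model is \emph{of type} $(k,\Q)$ if
\begin{equation}\label{type}
h(x,\theta)=\frac{P_x(\theta)}{Q_x(\theta)},\qquad x\in\mathcal X,\ \theta\in\Theta,
\end{equation}
where $P_x$ is a vector of polynomials of degree at most $k$ and $Q_x\in\Q$. The dependence on $x$ is unrestricted.

\subsection{The worst-case efficiency}

The numerators enter the answer through
\begin{equation}\label{kappa}
V(\theta)=\sup_{D\ge1}\ \sup_{P\ne0,\ \deg P\le D}\frac1D\Big(\log|P(\theta)|-\int\log|P|\,d\pi\Big),
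\qquad \kappa=\int V\,d\pi .
\end{equation}
The function $V\ge0$ is a version of the extremal function of \citet{Siciak}, with the geometric mean in place of the supremum norm. For the denominators put $\bar Q=Q/\exp(\int\log Q\,d\pi)$ and
\[
\lambda_B=\sup_\nu\int\log\Big(\int\bar Q^{-2}\,\nu(dQ)\Big)d\pi,\qquad
\lambda_{\loc}=\int\log\Big(\sup_{Q\in\Q}\bar Q^{-2}\Big)d\pi ,
\]
where $\nu$ runs over the finitely supported probability measures on $\Q$. Then $0\le\lambda_B\le\lambda_{\loc}$, and both vanish if $\Q=\{1\}$. The following is our main result.

\begin{theorem}\label{exact}
Let $\pi$ satisfy \eqref{int}, let $k\ge1$, and let $*$ stand for either $B$ or $\loc$. Every model of type $(k,\Q)$ with $m$ parameters satisfies
\begin{equation}\label{lower}
\eff_*\ge\Big(\frac{m!}{m^m}\Big)^{1/m}\exp(-2k\kappa-\lambda_*).
\end{equation}
Moreover, over all models of type $(k,\Q)$, with any $m$ and any design space,
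\begin{equation}\label{inf}
\inf\eff_*=\exp(-1-2k\kappa-\lambda_*),
\end{equation}
where $\exp(-\infty)=0$.
\end{theorem}

Thus a positive guarantee exists if and only if $\kappa$ and $\lambda_*$ are finite. The factor $1/e$ is the one already present for a known parameter. For polynomial models the two infima coincide: in the worst case, adding support points to a fixed design gains as much as knowing the true parameter.

Inequality \eqref{lower} follows quickly from the Cauchy--Binet formula, and the work lies in \eqref{inf}. The extremal models are artificial. They are built from matrices that commute up to a root of unity, which forces cancellation in all the relevant determinants at once.

We next estimate the constants. A prior is log-concave if it has a log-concave density on $\R^r$, and in this case $\Theta$ is the interior of its support. Examples are the uniform distributions on convex bodies and the normal, truncated normal and exponential distributions. Let $\Q_l$ be the class of positive continuous functions on $\Theta$ with
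\begin{equation}\label{order}
Q(t\theta+(1-t)\theta')\ge t^l\,Q(\theta),\qquad\theta,\theta'\in\Theta,\ 0<t\le1 .
\end{equation}
Positive affine functions belong to $\Q_1$. Each $\Q_l$ is closed under sums, and $\Q_l\Q_{l'}\subset\Q_{l+l'}$. Hence $\Q_l$ contains every nonzero polynomial of degree at most $l$ with nonnegative coefficients in positive parameters. The Emax model is of type $(2,\Q_2)$. Sums of Emax curves, the Michaelis--Menten model and the usual enzyme inhibition models are also of type $(k,\Q_l)$ for suitable $k$ and $l$.

\begin{theorem}\label{logconcave}
There is an absolute constant $C$ such that, for every log-concave prior on $\R^r$ and $\Q=\Q_l$, the integrability conditions above hold and
\[
\tfrac12\log r-C\le\kappa\le\log(4er),\qquad\lambda_{\loc}\le2l\log(2er).
\]
For a normal prior, $\kappa\le\frac12\log r+C$.
\end{theorem}

Every model of type $(k,\Q_l)$ therefore satisfies
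\[
\eff_B\ge\eff_{\loc}\ge e^{-1}(4er)^{-2(k+l)}
\]
under every log-concave prior. The prior may be arbitrarily wide, and its support may reach the poles of the model. For a normal prior and polynomial gradients, the worst-case efficiency lies between $(C'r)^{-k}$ and $(r/C')^{-k}$ with an absolute constant $C'$. For general log-concave priors we have determined the leading term of $\kappa$ only within a factor of two.

\section{Saturated designs for regression models with common parameters}

We now consider $M$ groups. In group $i$ the design variable ranges over a set $\mathcal X_i$, the variance is $\sigma_i^2$ and the mean is
\begin{equation}\label{groups}
f_i(x,\theta_1,\theta_2^{(i)}),\qquad i=1,\dots,M .
\end{equation}
The vector $\theta_1\in\R^p$ is common to all groups and $\theta_2^{(i)}\in\R^q$ belongs to group $i$, where $p,q\ge1$. Thus $m=p+qM$. A design is a probability measure on the disjoint union of the $\mathcal X_i$, so it also allocates the patients to the groups.

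\subsection{General results}\label{sec31}

The number of uncertain parameters now grows with $M$, and the bound of Section \ref{sec2} tends to zero. By Theorems \ref{exact} and \ref{logconcave}, no argument based on the degree alone can prevent this. The structure \eqref{groups} does prevent it.

\begin{theorem}\label{common}
Suppose that the model \eqref{groups} is of type $(k,\Q_l)$, where for $x\in\mathcal X_i$ the functions $P_x$ and $Q_x$ depend only on $(\theta_1,\theta_2^{(i)})$. Then, for every $M$, all design spaces, all variances and every log-concave prior,
\[
\eff_B\ge\eff_{\loc}\ge e^{-1}\{5(p+q)\}^{-6(k+l)} .
\]
\end{theorem}

The groups may follow different models, and their parameters may be dependent under the prior. The constant is very conservative, and its point is that it is uniform. For the Emax model it can be replaced by sharp values. For a positive random variable $Z$ let
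\begin{equation}\label{c}
c(Z)=\max_{d>0}\ \exp\E\log\frac{16\,d^2Z^2}{(d+Z)^4}.
\end{equation}
We write $c_E\approx0.5108$ for its value when $Z$ is exponential, and $c_U\approx0.6635$ for its value when $Z$ is uniform on $(0,1)$.

In the next two subsections $\mathcal X_i=[0,d_{\max}^{(i)}]$, the scale parameters are nonzero, and $\vartheta_i>0$ is the dose giving half of the maximal effect in group $i$. Only the marginal priors of the $\vartheta_i$ are restricted. The joint prior is otherwise arbitrary.

\subsection{Emax models with the same location parameter}\label{sec32}

Let the mean in group $i$ be $E_0+E_{\max}^{(i)}\,d/(\vartheta_i+d)$, so that $m=2M+1$. The best saturated designs are those in Corollary 3.1 of \citet{SK}, and the next result gives their exact guarantee.

\begin{theorem}\label{location}
Let $M\ge1$, the variances and the dose ranges be arbitrary. The infimum of $\eff_{\loc}$ over all priors under which each $\vartheta_i$ has a log-concave distribution is
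\[
c_E^{\,M/(2M+1)}>0.714 .
\]
Over all priors under which each $\vartheta_i$ is uniform on an interval, the infimum is $c_U^{\,M/(2M+1)}>0.814$.
\end{theorem}

\subsection{Emax models with the same location and scale parameters}\label{sec33}

Let the mean in group $i$ be $E_0+E_{\max}\,d/(\vartheta_i+d)$, so that $m=M+2$. Here even the locally optimal design need not be saturated (see \citet{Feller}), and the group that is most informative about $E_{\max}$ depends on the unknown parameters. We find the exact constant as the number of groups grows. For small $M$ the bounds below are not sharp.

\begin{theorem}\label{scale}
Let $M\ge2$. Over all variances, all dose ranges and all priors under which each $\vartheta_i$ has a log-concave distribution,
\[
c_E^{\,M/m}(em)^{-5/m}\le\inf\eff_{\loc}\le\big(256\,c_E^{\,M-2}\big)^{1/m}.
\]
In particular the infimum tends to $c_E$ as $M\to\infty$. For uniform distributions on intervals the same holds with $c_U$ in place of $c_E$.
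\end{theorem}

\section{Examples}\label{sec4}

Table \ref{tab} lists the guarantees of Theorems \ref{location} and \ref{scale}. Suppose, for instance, that two administration frequencies share the placebo effect and that each $\vartheta_i$ has a uniform prior. Whatever the two intervals are, the best five-point design with $18\%$ more patients attains at least the criterion value of any other design, even one chosen with knowledge of the true parameters.

\begin{table}[h!]
\centering
\begin{tabular}{|l|cccc|c|}
\hline
&\multicolumn{4}{c|}{location}&location and scale\\
marginal priors&$M=1$&$M=2$&$M=3$&$M\to\infty$&$M\to\infty$\\
\hline
log-concave&79.9&76.4&74.9&71.4&51.0\\
uniform&87.2&84.8&83.8&81.4&66.3\\
\hline
\end{tabular}
\caption{\it Worst-case values of $\eff_{\loc}$ for Emax curves (in \%, rounded down).}
\label{tab}
\end{table}

Some condition on the prior is needed. Consider one Emax curve and a prior with mass $1/2$ at each of $\vartheta_1=a$ and $\vartheta_1=1$. The equal mixture of the two locally optimal designs has efficiency at least $1/2$ at both values. By \eqref{identity} below, $\eff_{\loc}\to0$ as $a\to0$, and hence also $\eff_B\to0$.

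Some condition on the model is needed too, even among the models of \citet{SK}. Consider the exponential model $E_0+E_1(e^{d/\vartheta}-1)$ on $[0,1]$, with $\vartheta$ uniform on $[a,1]$. Put $b=1/\vartheta$ and $t=1-d$. Up to an invertible linear map the gradient is $(1,e^{-bt},bte^{-bt})$. Its determinant at $t_1<t_2<t_3$ is
\[
\int_{bt_1}^{bt_2}\int_{bt_2}^{bt_3}(v-u)e^{-u-v}\,dv\,du\le bt_2e^{-bt_2}.
\]
Since $\E\log b\le1$ and $\E b\ge\log(1/a)$, it follows that $\Phi^{\sat}\le-2\log\log(1/a)$.

Now let $\xi$ have weight $1/3$ at $t=0$ and at $t=1$, and weight at least $2^{-j}/3$ at $t=2^{-j}$ for $1\le j\le1+\log_2(1/a)$. For every $b$ one of these points satisfies $1/2\le b2^{-j}<1$. Using it together with $t=0$ and $t=1$ gives $\det\M(\xi,\theta)\ge c_0/b$ for an absolute constant $c_0>0$. Hence $\Phi(\xi)\ge\log c_0-1$, and
\[
\eff_B=O\big(\{\log(1/a)\}^{-2/3}\big)\qquad\text{as }a\to0 .
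\]
Under uniform priors, saturated designs are therefore always efficient for the Emax model, but they can be arbitrarily inefficient for the exponential model.

\appendix
\section{Appendix}

For $S=(x_1,\dots,x_m)$ let $X_S(\theta)$ be the matrix with rows $h(x_j,\theta)^T$, and put $\Delta=\sup_S\int\log(\det X_S)^2\,d\pi$. Equal weights are optimal on $m$ points, so $\Phi^{\sat}=\Delta-m\log m$. As in \citet{Nikolov}, we use the Cauchy--Binet formula in the form
\begin{equation}\label{CB}
\det\M(\xi,\theta)=\frac1{m!}\int(\det X_S(\theta))^2\,\xi^{\otimes m}(dS).
\end{equation}

\noindent\textbf{\emph{Proof of Theorem \ref{exact}}}:
\begin{proof}
Rescaling $P_x$ and $Q_x$, we may assume that $Q_x=\bar Q_x$. Then $\det X_S=P_S/\prod_jQ_{x_j}$, where $P_S$ is a polynomial of degree at most $km$ with $\int\log P_S^2\,d\pi\le\Delta$. By \eqref{kappa}, $P_S^2\le\exp(\Delta+2kmV)$. Now \eqref{CB} gives
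\[
\det\M(\xi,\theta)\le\frac{e^{\Delta+2kmV(\theta)}}{m!}\Big(\int Q_x(\theta)^{-2}\,\xi(dx)\Big)^m .
\]
Take logarithms, and take the supremum over $\xi$ either after or before integrating. This proves \eqref{lower} in both cases. Since $m!\ge(m/e)^m$, it also proves ``$\ge$'' in \eqref{inf}.

For the converse fix $\varepsilon>0$ and a real number $\kappa'<\kappa$. The function $V$ is a supremum of continuous functions with values in $[-\infty,\infty)$, and so is the supremum of countably many of them. By monotone convergence, and after raising polynomials to suitable powers, we find $P_1=1,P_2,\dots,P_L$ of degree at most $D$, with $L\ge2$, such that
\[
\int\log|P_j|\,d\pi=0,\qquad\int\max_j\frac1D\log|P_j|\,d\pi>\kappa' .
\]
Taking further powers, we may assume that $D\ge2$ and $(\log L)/D<\varepsilon$. Put $y_j=|P_j|^{k/D}$, which is positive almost everywhere. Then
\begin{equation}\label{y}
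\int\log y_j\,d\pi=0,\qquad\int\max_j\log y_j\,d\pi>k\kappa' .
\end{equation}

Let $\omega$ be a primitive $D$th root of unity. We use the identity of \citet{Potter}: if $A_jA_i=\omega A_iA_j$ for all $i<j$, then
\begin{equation}\label{potter}
\Big(\sum_jA_j\Big)^D=\sum_jA_j^D .
\end{equation}
For two terms it holds because the intermediate Gaussian binomial coefficients vanish at $\omega$. The general case follows by induction.

\medskip
\emph{Step 1: matrix roots.} Every polynomial $P$ of degree at most $D$ satisfies $\Gamma^D=PI$ for some complex matrix $\Gamma(\theta)$ with affine entries. This is the classical linearisation by generalised Clifford algebras (see \citet{Childs}), and we recall the construction. A monomial is a product of $D$ affine functions, and the cyclic shift with these functions as weights is a root of it. Let $\Omega_1,\Omega_2$ be the $D\times D$ clock and shift matrices, so that $\Omega_2\Omega_1=\omega\Omega_1\Omega_2$ and $\Omega_1^D=\Omega_2^D=I$. If $\Gamma$ and $\Gamma'$ are roots of $P$ and $P'$, then $\Gamma\otimes I\otimes\Omega_1+I\otimes\Gamma'\otimes\Omega_2$ is a root of $P+P'$ by \eqref{potter}.

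Place roots of $P_1,\dots,P_L$ on different tensor factors and raise them to the power $k$. We obtain commuting matrices $G_1(\theta),\dots,G_L(\theta)$ with entries of degree at most $k$ and $G_j^D=P_j^kI$. They act on a complex space of real dimension $s$. Tensoring with an identity matrix makes $s$ as large as we wish.

For $\alpha\in\mathbb N_0^L$ put $y^\alpha=\prod_jy_j^{\alpha_j}$ and $H_\alpha=\prod_j(G_j/y_j)^{\alpha_j}$. Since $(G_j/y_j)^{2D}=I$, we have $|\det H_\alpha|=1$, and $H_\alpha$ depends only on $\alpha$ modulo $2D$. By \eqref{int}, applied to the $P_j$ and to $1+|\theta|^2$, the function $\log\max_\alpha\|H_\alpha\|$ is integrable.

\medskip
\emph{Step 2: a matrix of small volume.} Let $\mathcal A_n=\{\alpha\in\mathbb N_0^L:\sum_j\alpha_j=n\}$ and $a_n=|\mathcal A_n|=\binom{n+L-1}{L-1}$, so that $a_{n+1}/a_n\to1$. Let $e_j$ be the $j$th unit vector. On the space with orthonormal basis $(\delta_\alpha)_{\alpha\in\mathbb N_0^L}$ define isometries
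\[
T_j\delta_\alpha=\omega^{\alpha_1+\dots+\alpha_{j-1}}\,\delta_{\alpha+e_j},\qquad j=1,\dots,L .
\]
They satisfy $T_jT_i=\omega T_iT_j$ for $i<j$. Let $C_n$ be the $a_{n+1}\times a_n$ matrix of $\sum_jT_j$ from level $n$ to level $n+1$. Then $\|C_n\|\le L$.

Fix $j$ and keep only the rows $\alpha+e_j$ with $\alpha\in\mathcal A_n$. In row $\alpha+e_j$ the operator $T_j$ contributes in column $\alpha$, and any other $T_i$ can contribute only in a column with $j$th coordinate $\alpha_j+1$. This square submatrix is therefore triangular, and its diagonal comes from $T_j$. In particular $C_n$ is injective.

Write $\vol(C)=\det(C^*C)^{1/2}$. We claim that
\begin{equation}\label{vol}
\vol(C_n)\le e^{\varepsilon a_n}\quad\text{for infinitely many }n .
\end{equation}
By \eqref{potter}, the product $C_{n+D-1}\cdots C_n$ represents $\sum_jT_j^D$. It has norm at most $L$, and hence volume at most $L^{a_n}$. This volume equals $\prod_{i=0}^{D-1}\vol(C_{n+i}|_{F_i})$, where $F_0$ is the whole of level $n$ and $F_{i+1}=C_{n+i}F_i$. The subspace $F_i$ has codimension $a_{n+i}-a_n$, so Fischer's determinant inequality gives
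$\vol(C_{n+i})\le L^{a_{n+i}-a_n}\vol(C_{n+i}|_{F_i})$. Consequently
\[
\min_{0\le i<D}\log\vol(C_{n+i})\le\Big(\frac{a_n}D+a_{n+D}-a_n\Big)\log L .
\]
The right side is at most $\varepsilon a_n$ for large $n$, which proves \eqref{vol}.

\medskip
\emph{Step 3: vectors with small determinants.} For all large $s$ there are $v_1,\dots,v_K\in\R^s$ such that
\begin{equation}\label{v}
\frac1K\sum_iv_iv_i^T\succeq e^{-\varepsilon}I,\qquad
\det(v_{i_1},\dots,v_{i_s})^2\le(se^{\varepsilon-1})^s\quad\text{for all }i_1,\dots,i_s .
\end{equation}
Indeed, take $K=s^3$ independent standard normal vectors. The expected squared Frobenius norm of $K^{-1}\sum_iv_iv_i^T-I$ is $s(s+1)/K$, so the first property holds with probability tending to one. For distinct indices the squared determinant is distributed as a product of independent $\chi^2_1,\dots,\chi^2_s$ variables. With $u=\lceil\sqrt s\,\rceil$, its $u$th moment is at most
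$\prod_{j=1}^s(j+2u)^u\le\{s!\,(s+2u)^{2u}\}^u$.
By Markov's inequality and a union bound, with probability at least $1/2$ all squared determinants are at most
$(2K^s)^{1/u}s!\,(s+2u)^{2u}=s!\,e^{o(s)}$.
Stirling's formula gives \eqref{v}. We now fix $s\ge3$, the matrices $G_j$ and the vectors $v_i$.

\medskip
\emph{Step 4: the regressors.} Let $n$ satisfy \eqref{vol} and put $m_0=sa_n$. Restrict the $T_j$ to level $n$ and define $X(\theta)=\sum_jT_j\otimes G_j(\theta)$. Because the $G_j$ commute,
\begin{equation}\label{gauge}
X=\diag(y^\beta H_\beta)_{\beta\in\mathcal A_{n+1}}\ (C_n\otimes I)\ \diag(y^\alpha H_\alpha)_{\alpha\in\mathcal A_n}^{-1}.
\end{equation}
From now on we regard all these maps as real matrices. Then $\vol(C_n\otimes I)=\vol(C_n)^s\le e^{\varepsilon m_0}$. Let $X^{(\beta)}\in\R^{s\times m_0}$ be the block rows of $X$, and set
\[
h((\beta,i),\theta)=X^{(\beta)}(\theta)^Tv_i,\qquad\beta\in\mathcal A_{n+1},\ 1\le i\le K .
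\]
These are vectors of $m_0$ real polynomials of degree at most $k$.

Let $\xi_0$ be the uniform design. By \eqref{v}, $\M(\xi_0,\theta)\succeq e^{-\varepsilon}X^TX/a_{n+1}$. For each $j$, the rows selected in Step 2 form a block triangular submatrix of $X$. Its diagonal blocks are $G_j$ times roots of unity, so its determinant has absolute value $y_j^{m_0}$. Thus $\det X^TX\ge\max_jy_j^{2m_0}$, and \eqref{y} gives
\begin{equation}\label{full}
\Phi(\xi_0)/m_0\ge2k\kappa'-\log a_{n+1}-\varepsilon .
\end{equation}
In particular some $\det X_S$ is a nonzero polynomial, so $\Phi^{\sat}$ is finite.

Now take any $S$ with $\det X_S\not\equiv0$. Let $N_\beta$ be the matrix whose rows are the vectors $v_i^T$ that $S$ uses at $\beta$, and let $s_\beta$ be their number. Then $s_\beta\le s$ and $\sum_\beta s_\beta=sa_n$. Hence $s_\beta=s$ for at most $a_n$ indices, and $s_\beta<s$ for at most $s(a_{n+1}-a_n)$ indices.

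We have $X_S=\diag(N_\beta)X$. Insert \eqref{gauge} and use $\det(AB)^2\le\det(AA^T)\det(B^TB)$ to obtain
\[
(\det X_S)^2\le y^{2\gamma}\,e^{2\varepsilon m_0}\prod_\beta\det(N_\beta H_\beta H_\beta^TN_\beta^T),
\qquad\gamma=\sum_\beta s_\beta\beta-s\sum_\alpha\alpha .
\]
The vector $\gamma$ does not depend on $\theta$, so $\int\log y^{2\gamma}\,d\pi=0$ by \eqref{y}. A factor with $s_\beta=s$ equals $(\det N_\beta)^2\le(se^{\varepsilon-1})^s$. Every other factor is at most $(1+\max_i|v_i|\max_\alpha\|H_\alpha\|)^{2s}$, which does not depend on $n$ and has an integrable logarithm. There are only $o(a_n)$ such factors. Therefore, as $n\to\infty$ along \eqref{vol},
\begin{equation}\label{satbound}
\Phi^{\sat}/m_0=\Delta/m_0-\log(sa_n)\le-1-\log a_n+3\varepsilon+o(1).
\end{equation}
By \eqref{full} and \eqref{satbound}, $\{\Phi^{\sat}-\Phi(\xi_0)\}/m_0\le-1-2k\kappa'+4\varepsilon+o(1)$.

\medskip
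\emph{Step 5: denominators and the regression function.} Given $Q_1,\dots,Q_J\in\Q$, replace each regressor $h$ by the $J$ regressors $h/\bar Q_j$. This leaves $\Phi^{\sat}$ unchanged. The product of $\xi_0$ with a measure $\nu$ on $\{Q_1,\dots,Q_J\}$ has information matrix $(\int\bar Q^{-2}d\nu)\,\M(\xi_0,\theta)$. For $*=B$ we use a fixed $\nu$. For $*=\loc$ we use, at each $\theta$, the point mass at a function maximising $\bar Q_j(\theta)^{-2}$; finite families approximate $\lambda_{\loc}$ by the argument used for $V$. For any real $\lambda'<\lambda_*$, a suitable choice therefore gives
\[
\log\eff_*\le-1-2k\kappa'-\lambda'+4\varepsilon+o(1).
\]

It remains to exhibit the regressors as gradients. Take parameters $(\eta,\theta)\in\R^{m_0}\times\R^r$, unit variance, and the mean $\eta^Th(x,\theta)$. Add $r$ design points whose means are the $r$ coordinates of $\theta$, and let the prior fix $\eta=0$. This model is of type $(k,\Q)$, has $m=m_0+r$ parameters, and has a block diagonal information matrix. Every nonsingular saturated design contains the $r$ new points. If we give each of them weight $1/m$ in the comparison designs too, the ratios of determinants are unchanged. The last bound is thus multiplied by $m_0/m$, which tends to one. Let $n\to\infty$, and then $\varepsilon\to0$, $\kappa'\to\kappa$ and $\lambda'\to\lambda_*$.
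\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{logconcave}}}:
\begin{proof}
Let $T\in[0,1]$ have a density bounded by $A$, so that $A\ge1$. For real $w$ we have
$\E\log|w-T|\ge2A\int_0^{1/(2A)}\log u\,du=-\log(2eA)$.
For complex $z$ we have $|1-zT|\ge|w-T|$ with $w=\min(1,1/|z|)$. Factorising a polynomial $g$ of degree at most $D$ in one variable, we obtain
\begin{equation}\label{segment}
\log|g(0)|\le\E\log|g(T)|+D\log(2eA).
\end{equation}

Let $\varphi$ be the density of $\pi$, and put $A(\theta)=r+\log(\sup\varphi/\varphi(\theta))$. We need the known entropy bound
\begin{equation}\label{entropy}
\int A\,d\pi\le2r
\end{equation}
(see \citet{BM}). To verify it, integrate the inequality $\varphi((1-t)\theta_*+t\theta)\ge\varphi(\theta_*)^{1-t}\varphi(\theta)^t$ over $\theta$ and take the supremum over $\theta_*$. This gives $t^{-r}\ge\int e^{(1-t)(A-r)}d\pi$. Now apply Jensen's inequality and let $t\uparrow1$.

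Fix $\theta_0\in\Theta$ and write $A=A(\theta_0)$. On any ray from $\theta_0$ the function $\psi(\rho)=\log\varphi(\theta_0+\rho u)$ is concave, so $\rho\psi'(\rho)\le\psi(\rho)-\psi(0)\le A-r$. Hence $\rho^{r-A}e^{\psi(\rho)}$ is nonincreasing. In polar coordinates the conditional density of $\rho$ is proportional to $\rho^{r-1}e^{\psi(\rho)}$, which is $\rho^{A-1}$ times a nonincreasing function. It is thus a mixture of the densities $A\rho^{A-1}/R^A$ on $(0,R)$, with $\theta_0+Ru\in\overline\Theta$. We conclude that
\begin{equation}\label{star}
\theta_0+T(\zeta-\theta_0)\sim\pi ,
\end{equation}
where $\zeta\in\overline\Theta$ is random and $T$ is independent of $\zeta$ with density $At^{A-1}\le A$ on $(0,1)$. This is $A$-unimodality in the sense of \citet{OS}.

Apply \eqref{segment} to $g(t)=P(\theta_0+t(\zeta-\theta_0))$ and average over $\zeta$. This gives
\[
\log|P(\theta_0)|\le\int\log|P|\,d\pi+D\log(2eA(\theta_0)).
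\]
Since $\pi$ has all moments, \eqref{int} follows. Moreover $V\le\log(2eA)$, and \eqref{entropy} with Jensen's inequality gives $\kappa\le\log(4er)$.

For the denominators define
\[
F(\theta_0,\theta)=\inf\{-\log t:\ 0<t\le1,\ \theta=t\theta_0+(1-t)w\text{ for some }w\in\overline\Theta\}.
\]
By \eqref{order} and continuity, $\log Q(\theta_0)-\log Q(\theta)\le lF(\theta_0,\theta)$ for $Q\in\Q_l$. By \eqref{star},
$\int F(\theta_0,\theta)\,\pi(d\theta)\le-\E\log(1-T)\le\log(eA(\theta_0))$.
So $F$ is integrable with respect to $\pi\times\pi$, and hence $\log Q$ is integrable. With $U(\theta)=\int F(\theta_0,\theta)\,\pi(d\theta_0)\ge0$ we get
\begin{equation}\label{U}
-\log\bar Q\le lU\quad\text{for all }Q\in\Q_l,\qquad\int U\,d\pi\le\log(2er).
\end{equation}
This proves the bound on $\lambda_{\loc}$.

The remaining assertions use the following case of Theorem 7 in \citet{CW}. There is an absolute constant $C_0$ such that, for every log-concave $\pi$ and every polynomial of degree at most $D$,
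\begin{equation}\label{CW}
\Big(\int|P|^{2/D}d\pi\Big)^{1/2}\le C_0\exp\Big(\frac1D\int\log|P|\,d\pi\Big).
\end{equation}
As $\kappa$ is affinely invariant, we may assume that $\pi$ has mean zero and identity covariance. A linear form of norm one then has $\int\log|P|\,d\pi\le0$, so $V(\theta)\ge\log|\theta|$. Applying \eqref{CW} to $P=|\theta|^2$ with $D=2$ gives $\kappa\ge\frac12\log r-\log C_0$.

Finally let $\pi$ be standard normal. Let $T$ be uniform on $[1-1/(2\sqrt r),1]$, and let $\mu$ be the law of $\theta_0+T(\theta-\theta_0)$, where $\theta\sim\pi$ is independent of $T$. Given $T=t$, the Kullback--Leibler divergence of this law from $\pi$ is
\[
\tfrac12\{(1-t)^2|\theta_0|^2+r(t^2-1-2\log t)\}\le\frac{|\theta_0|^2}{8r}+\frac58 ,
\]
because $t^2-1-2\log t\le5(1-t)^2$ on $[1/2,1]$. By convexity the same bound holds for $\mathrm{KL}(\mu\|\pi)$. Let $u=D^{-1}\log|P|$, normalised so that $\int u\,d\pi=0$. By \eqref{segment}, the inequality $\int u\,d\mu\le\mathrm{KL}(\mu\|\pi)+\log\int e^ud\pi$ and \eqref{CW},
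\[
u(\theta_0)\le\log(4e\sqrt r)+\frac{|\theta_0|^2}{8r}+\frac58+\log C_0 .
\]
Take the supremum over $P$ and $D$, and integrate over $\theta_0$.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{common}}}:
\begin{proof}
Put $W=kV+lU\ge0$, with $U$ from \eqref{U}. Then $\int W\,d\pi\le(k+l)\log(4em)$. The determinant of a $j\times j$ submatrix $B$ of $X_S$ is a polynomial of degree at most $jk$ divided by $j$ members of $\Q_l$. Unless it vanishes identically, it therefore satisfies
\begin{equation}\label{block}
\log|\det B(\theta)|-\int\log|\det B|\,d\pi\le jW(\theta).
\end{equation}
The marginal prior of $(\theta_1,\theta_2^{(i)})$ is log-concave by Pr\'ekopa's theorem. It has dimension at most $p+q$, and the relative interior of its support is the projection of $\Theta$. So if $B$ contains only rows from group $i$, then \eqref{block} holds with the corresponding function $W_i\ge0$ of this marginal, and $\int W_i\,d\pi\le(k+l)\log(4e(p+q))$. If the marginal is a point mass, take $W_i=0$.

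Let $\det X_S\not\equiv0$. The $q$ columns belonging to $\theta_2^{(i)}$ vanish outside group $i$, so $S$ has at least $q$ points in every group. Since $m=p+qM$, the set $J$ of groups with more than $q$ points has at most $p$ elements. Laplace expansion gives
\[
\det X_S=\pm\det B_0\prod_{i\notin J}\det B_i .
\]
Here $B_i$ is a $q\times q$ submatrix from group $i$, and $B_0$ has order $p+q|J|\le n:=\min\{m,p(q+1)\}$. Hence
\[
\log(\det X_S)^2\le\Delta+2q\sum_{i=1}^MW_i+2nW ,
\]
and the right side does not depend on $S$. By \eqref{CB},
\[
-\log\eff_{\loc}\le1+2(k+l)\Big\{\log(4e(p+q))+\frac nm\log(4em)\Big\}.
\]
The function $x\mapsto x^{-1}\log(4ex)$ decreases on $[1,\infty)$, so $(n/m)\log(4em)\le\log(4en)$. The assertion follows from $n\le(p+q)^2$ and $16e^2<5^3$.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{location}}}:
\begin{proof}
We start with a comparison familiar from reliability theory. A log-concave distribution on $(0,\infty)$ has a convex cumulative hazard function. Hence $\vartheta_i=\tau_i(Z_i)$, where $Z_i$ is standard exponential and $\tau_i$ is nonnegative, nondecreasing and concave. If $\vartheta_i$ is uniform, such a representation also holds with $Z_i$ uniform on $(0,1)$. Write $c$ for $c_E$ or $c_U$ accordingly. As $\tau_i(z)/z$ is nonincreasing, $\log\vartheta_i$ is a nondecreasing $1$-Lipschitz function of $\log Z_i$.

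Let $\rho(u)=4\log\cosh(u/2)$. Then \eqref{c} says that $-\log c=\min_u\E\rho(u-\log Z_i)$. Let $u_*$ be a minimiser. Since $\rho(u)$ increases with $|u|$, the choice $u=\chi(u_*)$ shows that
\begin{equation}\label{lip}
\min_u\E\rho\big(u-\chi(\log Z_i)\big)\le-\log c\quad\text{for every $1$-Lipschitz function }\chi .
\end{equation}

In group $i$ put $b_i=d_{\max}^{(i)}$, $y=d/(\vartheta_i+d)$ and $Y_i=b_i/(\vartheta_i+b_i)$. Let $g(y)=y(1-y)$ and $\sigma_0=\min_i\sigma_i$. After rescaling columns, a row from group $i$ has the entry $1/\sigma_i$ in the common column, and the entries $y/\sigma_i$ and $g(y)/\sigma_i$ in the two columns of that group.

A nonsingular saturated design has three points in one group $j$ and two in every other group. The absolute value of its determinant is $\sigma_j^{-1}\prod_i\sigma_i^{-2}$ times a product of Vandermonde determinants, taken at the three values of $y$ in group $j$, and at $0$ and the two values of $y$ in each other group. For every parameter value this does not decrease if we move the smallest dose of group $j$ to zero, transfer it to a group of minimal variance, and move the largest dose of each group to $b_i$. If $d_i\in(0,b_i)$ is the remaining dose in group $i$ and $y_i=d_i/(\vartheta_i+d_i)$, the result is
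\[
|\det X_S|=\sigma_0^{-1}\prod_i\sigma_i^{-2}Y_i^3\,z_i(1-z_i),\qquad z_i=y_i/Y_i .
\]
By \citet{Feller} (Corollary 4.4 of the arXiv version), the design of this form with all $z_i=1/2$ is locally $D$-optimal among all designs.

A direct calculation gives $\log\{4z_i(1-z_i)\}^2=-\rho(u_i-t_i)$, where
\[
u_i=\log\frac{d_i}{b_i-d_i},\qquad t_i=\log\frac{\vartheta_i}{\vartheta_i+b_i}.
\]
The number $u_i$ ranges over $\R$, and therefore
\begin{equation}\label{identity}
-m\log\eff_{\loc}=\sum_{i=1}^M\min_u\E\rho(u-t_i).
\end{equation}
Since $t_i$ is a $1$-Lipschitz function of $\log\vartheta_i$, each term is at most $-\log c$ by \eqref{lip}.

For sharpness take $\vartheta_i=\varepsilon Z_i$ and let $\varepsilon\to0$. Then $t_i-\log(\varepsilon/b_i)\to\log Z_i$ in $L^1$. As $\rho$ is Lipschitz, each term of \eqref{identity} tends to $-\log c$.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{scale}}}:
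\begin{proof}
We keep the notation of the previous proof. The rows are now $\sigma_i^{-1}(1,y,g(y)e_i^T)$ with $0\le y\le Y_i$. Define
\[
y_i^*=\min(Y_i,\tfrac12),\quad g_i=g(y_i^*),\quad R_i=\frac{Y_i^3}{4\sigma_ig_i},\quad R=\max_iR_i,\quad K=\frac1{\sigma_0}\prod_i\frac{g_i}{\sigma_i}.
\]

We first bound the determinant of an arbitrary design. For each $i$, subtract $1/g_i$ times the column of group $i$ from the first column, and $y_i^*/g_i$ times it from the second. Then multiply the first column by $\sigma_0$, the second by $1/R$, and that of group $i$ by $\sigma_i/g_i$. A row becomes
\[
\Big(\frac{\sigma_0}{\sigma_i}(1-w),\ \frac{yy_i^*(y-y_i^*)}{\sigma_ig_iR},\ we_i^T\Big),\qquad w=\frac{g(y)}{g_i}\in[0,1].
\]
The second entry has absolute value at most one, because $yy_i^*|y-y_i^*|\le Y_i^3/4$. The squares of the other $m-1$ entries sum to at most one. Hadamard's inequality and the inequality of arithmetic and geometric means give, for the original matrix,
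\begin{equation}\label{oracle}
\sup_\xi\det\M(\xi,\theta)\le(m-1)^{-(m-1)}K^2R^2\le em\cdot m^{-m}K^2R^2 .
\end{equation}

Next let $j$ maximise $\E\log R_j$. Consider the saturated design with placebo in a group of minimal variance, doses $d_j$ and $b_j$ in group $j$, and one dose $d_i$ in every other group. It satisfies
\begin{equation}\label{fixed}
|\det X_S|=KR_j\cdot4z_j(1-z_j)\prod_{i\ne j}\frac{g(y_i)}{g_i}.
\end{equation}
As before, $d_j$ can be chosen so that $\E\log\{4z_j(1-z_j)\}^2\ge\log c$. For $i\ne j$, \eqref{lip} provides $d'>0$ with $\E\log\{4g(y')\}^2\ge\log c$, where $y'=d'/(\vartheta_i+d')$. Take $d_i=\min(d',b_i)$. Then $g(y_i)/g_i\ge4g(y')$. This is clear if $d'\le b_i$. If $d'>b_i$, the left side equals one when $\vartheta_i\ge b_i$, and otherwise $1/2<y_i<y'$. Together with \eqref{oracle} we obtain
\[
-m\log\eff_{\loc}\le-M\log c+\log(em)+2\,\E\max_i(\log R_i-\E\log R_i).
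\]

The derivative of $\log R_i$ with respect to $\log\vartheta_i$ is $-3(1-Y_i)$ if $Y_i>1/2$, and $Y_i-2$ if $Y_i<1/2$. It lies in $[-2,0]$. Now use the representation with standard exponential $Z_i$, which is available for both classes of priors, and let $Z'$ be an independent standard exponential variable. By Jensen's inequality,
\[
\log R_i-\E\log R_i\le2\,\E\big[\log^+(Z'/Z_i)\mid Z_i\big]\le2\log(1+1/Z_i).
\]
Whatever the dependence between the $Z_i$, we have $\Pr(\min_iZ_i\le z)\le Mz$. Hence
\[
\E\max_i\log(1+1/Z_i)\le\int_0^1\log(1+M/u)\,du\le\log(em).
\]
Thus $-m\log\eff_{\loc}\le-M\log c+5\log(em)$, which is the lower bound.

For the upper bound take $\sigma_i=1$ and $\vartheta_i=\varepsilon Z_i$, with $Z_i$ exponential or uniform as appropriate. Multiply the columns of the groups by $4$, so that all entries lie in $[0,1]$. A nonsingular saturated design has exactly one point in at least $M-2$ groups. Each such group contributes a factor $4g(y)$ to the determinant, and $\E\log\{4g(y)\}^2\le\log c$ by \eqref{c}. The remaining block has order at most four, so its squared determinant is at most $4^4$. Hence $\Delta\le\log(256\,c^{M-2})$.

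On the other hand, if the parameter is known, we may take $z_j=1/2$ and $y_i=y_i^*$ in \eqref{fixed}. The rescaled determinant is then $Y_j^3\prod_{i\ne j}4g_i$, which increases to one as $\varepsilon\downarrow0$. By monotone convergence, $\limsup_{\varepsilon\to0}\eff_{\loc}^{\,m}\le256\,c^{M-2}$.
\end{proof}

\end{document}
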